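# Minimax regret and the efficiency of max-Z among monotone multiple tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies with many correlated efficacy claims are often analysed by the max-$Z$ procedure. We ask how much sample size the best coordinatewise monotone procedure with strong familywise error control could save. Performance is measured by the largest power loss, or regret, relative to the marginal test of the target claim. We allow any number of Gaussian statistics and any known covariance. When non-target effects may be zero, the minimax procedure needs at least $\sqrt3/2$ of the effect needed by max-$Z$, less a constant that is free of the dimension and covariance. This factor is sharp, so the limiting worst-case efficiency of max-$Z$ is exactly $3/4$. When non-target effects are at least $r$ times the target effect, it is exactly $1-(1+r)^2/4$ for $-1\le r\le\sqrt2-1$. Under total positivity, the limiting efficiency at $r=0$ is one. For each covariance and each choice of planning scenarios, an optimal transport problem determines the attainable effect sizes up to an additive constant, and its dual gives a nonrandomised procedure.

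## 1 Introduction

A study may examine many subgroups, doses or endpoints without knowing which will support an efficacy claim. The max-$Z$ procedure rejects each hypothesis whose statistic exceeds the upper $\alpha$ quantile of the largest null statistic (Dunnett, 1955; Westfall and Young, 1993). It uses the covariance only to set this cutoff. A general procedure can also use all the other statistics when deciding on one claim. We study how much that freedom is worth.

Lehmann, Romano and Shaffer (2005) prove maximin properties of stepwise procedures under a monotonicity restriction. Their least-favourable non-target means equal $-\infty$. Meinshausen, Maathuis and Bühlmann (2011) show that the Westfall–Young procedure matches the best single-step cutoff under block dependence. Fromont, Lerasle and Reynaud-Bouret (2016) obtain minimax separation rates in independent Gaussian models. Optimal procedures for two hypotheses or exchangeable models are developed by Rosset et al. (2022), Heller, Krieger and Rosset (2023), and Dubey and Huo (2026).

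Our starting point is Li and Dong (2026). For two correlated hypotheses, they minimise the largest regret over monotone procedures when the non-target effect lies in a bounded range. They characterise the solution and find numerically that it improves little on familiar rules. They leave the problem with more hypotheses open. There are then exponentially many intersection constraints, and the results above do not bound the possible gain over max-$Z$ for a general covariance.

We obtain three results for an arbitrary number of hypotheses. First, we bound that gain uniformly over covariance matrices and show that the bound is attained. If non-target effects may vanish, then as the max-$Z$ cutoff grows, the best monotone procedure can save a quarter of the sample size and no more. Second, in the same setting there is no saving to first order for nested subgroups or comparisons with a shared control. Third, for a given covariance, one transport value determines which effect sizes can be protected, up to a constant that does not grow with the number of hypotheses.

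Section 2 defines the objective. Section 3 gives the efficiency results, Section 4 the transport characterisation, and Section 5 the limitations. Complete proofs are in the supplement.

## 2 Statistical formulation and efficiency objective

Let $X\sim N_K(\mu,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix. The hypotheses are $H_j:\mu_j\le0$. Fix $0<\alpha<1/2$, and write $c=\Phi^{-1}(1-\alpha)$ and $\bar\Phi=1-\Phi$. The coordinate vectors are $e_j$, and $\mathbf 1$ is their sum.

A procedure $D=(D_1,\dots,D_K)$ consists of rejection indicators, which may be randomised. Put $d_j(x)=P(D_j=1\mid X=x)$. The class $\mathcal D$ contains the procedures for which every $d_j$ is Borel and coordinatewise nondecreasing, and
$$
P_\mu\{D_j=1\text{ for some }j\text{ with }\mu_j\le0\}\le\alpha\qquad(\mu\in\mathbb R^K).
$$
For $K=2$ it includes both the randomised and nonrandomised classes of Li and Dong (2026). Each power $P_\mu(D_j=1)$ is nondecreasing in $\mu$.

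As in that paper, a planning state $\theta=(j,\mu)$ specifies a target claim and a mean vector. Its regret is
$$
R(\theta;D)=\Phi(\mu_j-c)-P_\mu(D_j=1).
$$

### 2.1 Planning families and relative efficiency

For $h>0$ and $r\le1$, define
$$
\Theta(h,r)=\{(j,\mu):\mu_j\ge h,\ \mu_i\ge r\mu_j\text{ for all }i\ne j\},
\qquad
v(h,r)=\inf_{D\in\mathcal D}\ \sup_{\theta\in\Theta(h,r)}R(\theta;D).
$$
The case $r=0$ excludes harm but allows the target to be the only false hypothesis. Negative $r$ allows harm, and positive $r$ guarantees some benefit for the other claims. With $K=2$ and $r$ equal to the correlation, the states $\mu_i=r\mu_j$ are the zero-offset states of Li and Dong.

Fix a regret tolerance $0<\varepsilon\le1/2$. The smallest effect that can be protected is
$$
h_*(r)=\inf\{h>0:v(h,r)\le\varepsilon\}.
$$
Let $t=t(\Sigma)$ satisfy $P_0(\max_jX_j>t)=\alpha$. The single-step max-$Z$ procedure $D_j=1\{X_j>t\}$ belongs to $\mathcal D$ and has regret $\Phi(\mu_j-c)-\Phi(\mu_j-t)$. Let $h_Z$ be the infimum of the $h$ for which its largest regret is at most $\varepsilon$. Then $h_Z\le t+\Phi^{-1}(1-\varepsilon)$, and $h_Z\ge t-1$ once $t\ge c+2$.

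Means of standardised statistics grow as the square root of the sample size. Hence $\{h_*(r)/h_Z\}^2$ is the sample size needed by the minimax procedure divided by that needed by max-$Z$. We define the limiting worst-case efficiency by
$$
\mathcal E(r)=\lim_{T\to\infty}\ \inf_{K,\Sigma:\ t(\Sigma)\ge T}\left\{\frac{h_*(r)}{h_Z}\right\}^2 .
$$
Closed, or step-down, max-$Z$ makes every single-step rejection, so our lower bounds on efficiency apply to it as well.

### 2.2 Reduction to a coupling inequality

Strong control applies to every set of true hypotheses, however large the remaining means are. Monotonicity turns this into a bound on power.

**Lemma 1 (Coupling inequality).** *Let $I\subseteq\{1,\dots,K\}$, $J\in\{1,\dots,K\}$ and $Z,V\in\mathbb R^K$ be jointly distributed, with $Z\sim N_K(0,\Sigma)$ independent of $I$. Every $D\in\mathcal D$ satisfies*
$$
E\big[d_J(V)\,1\{J\in I,\ V_i\le Z_i\text{ for all }i\in I\}\big]\le\alpha .
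$$

We will take $V$ to be an observation from a planning state with target $J$. The task is to choose a random set of true hypotheses that contains the target and on which null data dominate $V$.

## 3 Minimax-regret efficiency of the max-Z procedure

### 3.1 The sharp bound

Define
$$
\kappa(r)=\begin{cases}
1,&r\le-1,\\
\{1-(1+r)^2/4\}^{1/2},&-1\le r\le2/3,\\
\sqrt{11}/(9r),&2/3\le r\le1,
\end{cases}
\qquad
\bar\kappa(r)=\begin{cases}
\kappa(r),&r\le\sqrt2-1,\\
1/(1+r),&r>\sqrt2-1.
\end{cases}
$$

**Theorem 1 (Worst-case efficiency).** *There is a constant $C$, depending only on $\alpha$ and $\varepsilon$, such that for every $K$, every $\Sigma$ and every $r\le1$,*
$$
\kappa(r)\,t-C\le h_*(r)\le t+C. \tag{1}
$$
*Moreover, $\kappa(r)^2\le\mathcal E(r)\le\bar\kappa(r)^2$. In particular,*
$$
\mathcal E(r)=1-\frac{(1+r)^2}{4}\quad(-1\le r\le\sqrt2-1),
\qquad \mathcal E(0)=\frac34 . \tag{2}
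$$
*These conclusions are unchanged if only nonnegative correlations, or only nonrandomised procedures, are allowed.*

The max-$Z$ cutoff thus gives the order of the minimax effect size for every covariance. This holds even at $r=1$, where all hypotheses are false and every effect is at least as large as the target's. Table 1 lists some values.

*Table 1. Limiting worst-case efficiency of max-$Z$. The last two entries are bounds.*

| $r$ | $\le-1$ | $-1/2$ | $0$ | $1/4$ | $\sqrt2-1$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|---|
| $\mathcal E(r)$ | $1$ | $15/16$ | $3/4$ | $39/64$ | $1/2$ | $[7/16,\,4/9]$ | $[11/81,\,1/4]$ |

Lowering non-target means cannot reduce regret. The lower bound in (1) therefore also covers the $K$-dimensional zero-offset states $\mu=\mu_j\Sigma e_j$, and any enlargement of them by offsets, with $r$ equal to the largest correlation.

### 3.2 Adverse scenarios from a rotation

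The lower bound follows from a finite-sample inequality that uses one scenario per target and allows unequal cutoffs.

**Theorem 2 (Rotation bound).** *Let $u\in\mathbb R^K$ satisfy $P_0(X_j>u_j\text{ for some }j)=\alpha$. For $0<\psi\le\pi/2$ and $b\ge0$, define mean vectors $m^1,\dots,m^K$ by*
$$
m^j_j=u_j\sin\psi-4b,\qquad m^j_i=u_i(\sin2\psi-\sin\psi)-4b\quad(i\ne j).
$$
*Every $D\in\mathcal D$ satisfies*
$$
\min_jP_{m^j}(D_j=1)\le\alpha+5\bar\Phi(b).
$$

The idea is clearest for equal cutoffs $t$ and $\psi=\pi/3$, ignoring bounded terms. Take independent null vectors $Y$ and $Z'$, and let $J$ be the position of the largest coordinate of $Y$. Rotate them to independent null vectors
$$
Z=(\sqrt3\,Y+Z')/2,\qquad W=(Y-\sqrt3\,Z')/2 .
$$
Declare $H_i$ true when $W_i\ge t/2$. This choice is independent of $Z$ and includes $J$. Also $Z-Z'=(2W-Y^-)/\sqrt3$, where $Y^-$ is another null vector and so has no coordinate much above $t$. Thus $Z$ dominates $Z'$ on the true hypotheses, and exceeds it by about $\sqrt3\,t/2$ at $J$. A procedure that detects an effect of that size in the noise $Z'$ must reject a true hypothesis in the noise $Z$.

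**Corollary 1 (Comparison with weighted max-$Z$).** *Let $h_1,\dots,h_K>0$, $r\le1$ and $b\ge0$. Suppose that, for every $j$, a procedure $D\in\mathcal D$ rejects $H_j$ with probability greater than $\alpha+5\bar\Phi(b)$ when $\mu_j=h_j$ and $\mu_i=rh_i$ for $i\ne j$. Then the single-step procedure with cutoffs*
$$
\left\{\frac1{\kappa(r)}+\frac{12b}{\min_ih_i}\right\}h_j
$$
*strongly controls the familywise error rate at level $\alpha$.*

Take $r=0$ and let $\min_ih_i$ be large. However a monotone procedure allocates its power among the claims, a weighted max-$Z$ procedure detects the same effects with about $4/3$ of the sample size.

### 3.3 A design attaining the bound

For $n\ge3$, let $\sigma_1,\dots,\sigma_K$ be distinct unit vectors forming a $1/n$-net of the unit sphere in $\mathbb R^n$. Choose $0<\zeta\le\min(1/n,1/\log K)$. Let $X=\mu+Z$, where
$$
Z_i=\sqrt{(1-\zeta)/2}\,\{\xi_0+\langle g,\sigma_i\rangle\}+\sqrt\zeta\,\xi_i \tag{3}
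$$
and $\xi_0,\dots,\xi_K$ and the coordinates of $g\in\mathbb R^n$ are independent standard normal variables. The covariance is a positive definite correlation matrix with nonnegative entries.

Put $\omega=\sqrt{(1-\zeta)n/2}$. Given $x_0>0$ and a tolerance $\tau>0$, reject $H_j$ if there are $y\ge x_0$ and $w\in\mathbb R^n$ such that
$$
\|w\|\le1,\quad \langle w,\sigma_j\rangle=0,\quad
\frac{X_j}\omega\ge y-\tau,\quad
\frac{X_i}\omega\ge ry+\langle w,\sigma_i\rangle-\tau\ \ (i\ne j). \tag{4}
$$
This procedure is monotone and nonrandomised. It rejects when the data dominate a typical observation from some planning state with target $j$.

**Proposition 1 (Attainment).** *In design (3), $t/\omega\to1$ as $n\to\infty$. Let $-1<r\le1$ and $x_0>\bar\kappa(r)$. For sufficiently small fixed $\tau$, the familywise error rate of (4) tends to zero uniformly over $\mathbb R^K$, and its target power tends to one uniformly over $\Theta(\omega x_0,r)$.*

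The same design shows that Corollary 1 needs monotonicity. For any $n$ and any $h>0$, taking $\zeta$ small enough allows a valid nonmonotone procedure to have arbitrarily small regret at all states $(j,\mu_je_j)$ with $\mu_j\ge h$ (Section S3).

### 3.4 When max-Z is fully efficient

The null density is multivariate totally positive of order two (MTP$_2$) when the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. This covers nested subgroups, with $\Sigma_{ij}=\sqrt{\pi_i/\pi_j}$ for prevalences $\pi_i<\pi_j$. It also covers comparisons with a shared control, with $\Sigma_{ij}=\lambda_i\lambda_j$ for $i\ne j$ and $0\le\lambda_i<1$.

**Proposition 2 (Totally positive designs).** *Suppose that the null density is MTP$_2$. Let $\delta>\sqrt{2\alpha}$ and $b\ge0$. If $D\in\mathcal D$ satisfies $P_{h_je_j}(D_j=1)\ge\delta+\bar\Phi(b)$ for every $j$, then*
$$
P_0(X_j>h_j+b\text{ for some }j)\le2\alpha/\delta .
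$$
*Consequently, if $\alpha<1/8$ and $r\le0$, then $|h_*(r)-t|\le C$, with $C$ depending only on $\alpha$ and $\varepsilon$.*

Nonnegative correlation alone does not give this conclusion, as design (3) shows.

## 4 A transport characterisation for a given covariance

We now fix $\Sigma$ and arbitrary mean vectors $m^1,\dots,m^K$, one for each target. Define
$$
\Delta=\inf E\max_{i\in I}\,(m^J_i+Z'_i-Z_i). \tag{5}
$$
The infimum is over joint laws of $(I,J,Z,Z')$ such that $J\in I$, both $Z$ and $Z'$ have law $N_K(0,\Sigma)$, $Z$ is independent of $I$, and $Z'$ is independent of $J$. The law of $J$ is a prior on targets, and the law of $I$ weights the intersection constraints. Adding $y\mathbf 1$ to every $m^j$ adds $y$ to $\Delta$.

**Theorem 3 (Transport characterisation).**

*(a) If $\Delta\le0$, every $D\in\mathcal D$ satisfies $\min_jP_{m^j}(D_j=1)\le\alpha+2e^{-\Delta^2/8}$.*

*(b) If $\Delta>\sqrt{2\log(1/\alpha)}+x$ with $x>0$, some nonrandomised $D\in\mathcal D$ satisfies $\min_jP_{m^j}(D_j=1)\ge1-e^{-x^2/2}$. Each of its rejection regions is a finite union of upper orthants.*

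Suppose that $m^j$ is the coordinatewise least mean among the planning states with target $j$. The families of Li and Dong have such an element, at the lower effect bound and the adverse offset. The minimax regret is then at least $\min_j\Phi(m^j_j-c)-\alpha-2e^{-\Delta^2/8}$ in case (a), and at most $e^{-x^2/2}$ in case (b).

Under a common shift of the means, the best attainable minimum power passes from at most about $\alpha$ to about one over an interval whose length does not depend on $K$ or $\Sigma$. Part (a) allows randomisation and part (b) does not use it, so randomisation is worth at most a bounded shift.

## 5 Discussion

For two hypotheses, the computations of Li and Dong suggest that simple procedures lose little. Theorem 1 shows how far this extends to many hypotheses. When non-target effects may vanish, the limiting saving over max-$Z$ is at most a quarter of the sample size, and some designs attain it. Totally positive designs allow no first-order saving.

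The results do not identify an exact minimax rule for a fixed $K\ge3$. The additive constants have not been optimised, so the lower bound in (1) is informative only for large $t$. The linear programme behind Theorem 3 grows at least exponentially with $K$. For $r>\sqrt2-1$, the value of $\mathcal E(r)$ between the bounds in Theorem 1 remains open.

## Supplementary material

### S1 Gaussian inequalities and the coupling lemma

Let $F$ be a 1-Lipschitz function of a standard normal vector. The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) gives, for $b\ge0$,
$$
P(F\le x+b)\ge\Phi\big[\Phi^{-1}\{P(F\le x)\}+b\big]. \tag{S1}
$$
Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) gives, for $x\ge0$,
$$
P(F\ge EF+x)\le e^{-x^2/2},\qquad P(F\le EF-x)\le e^{-x^2/2}. \tag{S2}
$$
The rows of $\Sigma^{1/2}$ have unit length. Both inequalities therefore apply to functions of $Z\sim N_K(0,\Sigma)$ that are 1-Lipschitz in the maximum norm.

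*Proof of Lemma 1.* For $L>0$, obtain $Z^L$ from $Z$ by adding $L$ to each coordinate outside $I$. Given $I$, this is an observation whose true hypotheses are exactly those in $I$. The conditional probability of a false rejection is at least $\max_{j\in I}d_j(Z^L)$, where an empty maximum is zero. Hence $E\max_{j\in I}d_j(Z^L)\le\alpha$.

On the event in the lemma, $V\le Z^L$ for all large $L$, and then $d_J(V)\le\max_{j\in I}d_j(Z^L)$. Fatou's lemma completes the proof. ∎

### S2 The rotation bound and its consequences

*Proof of Theorem 2.* Put $a=\cos\psi$, $s=\sin\psi$ and $M(y)=\max_i(y_i-u_i)$. Let $Y,Z'$ be independent $N_K(0,\Sigma)$ vectors, and set
$$
Z=sY+aZ',\qquad W=aY-sZ',\qquad Y^-=aW-sZ .
$$
Then $Z$ and $W$ are independent, and $Z$, $W$ and $Y^-$ each have law $N_K(0,\Sigma)$. From $Z'=aZ-sW$ and $Z=(aW-Y^-)/s$ we obtain
$$
Z-Z'=(1-a)Z+sW=\frac{s}{1+a}\{(1+2a)W-Y^-\}. \tag{S3}
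$$

Let $J$ be the first index maximising $Y_i-u_i$, and put
$$
I=\{i:W_i\ge au_i-(2a+s)b\}.
$$
The set $I$ is independent of $Z$. Define the events
$$
A=\{M(Y)>-2b\},\qquad A'=A\cap\{Z'_J\le b\}\cap\{M(Y^-)\le b\}.
$$
On $A'$ we have $W_J\ge a(u_J-2b)-sb$, so $J\in I$. Also
$$
Z_J-Z'_J=sY_J-(1-a)Z'_J\ge su_J-3b .
$$
For $i\in I$, identity (S3) and $(1+2a)a-1=(2a-1)(1+a)$ give
$$
Z_i-Z'_i\ge s(2a-1)u_i-\left\{2as\,\frac{1+2a}{1+a}+(1-a)(1+2a)+\frac s{1+a}\right\}b .
$$
The three terms in braces are at most $3/2$, $9/8$ and $1$, so their sum is less than $4$. Since $s(2a-1)=\sin2\psi-\sin\psi$, the vector $V=m^J+Z'$ satisfies $V_i\le Z_i$ for all $i\in I$ on $A'$.

Write $\gamma=P(A)$ and $\beta=\min_jP_{m^j}(D_j=1)$. Both $A$ and $J$ are determined by $Y$, which is independent of $Z'$. Thus $E[1_Ad_J(V)]\ge\gamma\beta$ and $P(A,\,Z'_J>b)=\gamma\bar\Phi(b)$. Lemma 1 gives
$$
\alpha\ge\gamma\beta-\gamma\bar\Phi(b)-P\{M(Y^-)>b\}. \tag{S4}
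$$

Calibration of $u$ means that $P\{M(Y)\le0\}=\Phi(c)$. By (S1),
$$
\gamma\ge\bar\Phi(c-2b)\ge\alpha,\qquad P\{M(Y^-)>b\}\le\bar\Phi(c+b).
$$
By log-concavity, $\bar\Phi(x+y)/\bar\Phi(x)$ is nonincreasing in $x$ for each $y\ge0$. As $c>0$, it follows that $\bar\Phi(c+b)\le2\alpha\bar\Phi(b)\le2\gamma\bar\Phi(b)$. Dividing (S4) by $\gamma$ yields
$$
\beta\le\alpha/\gamma+3\bar\Phi(b).
$$

If $c\le b$, then $\gamma\ge\Phi(b)$, and $\alpha/\gamma-\alpha=(\alpha/\gamma)(1-\gamma)\le\bar\Phi(b)$. If $c>b$, then
$$
\frac\alpha\gamma\le\frac{\bar\Phi(c)}{\bar\Phi(c-2b)}\le\frac{\bar\Phi(b)}{\bar\Phi(-b)}\le2\bar\Phi(b).
$$
In both cases $\beta\le\alpha+5\bar\Phi(b)$. ∎

*Proof of Corollary 1.* Let
$$
\mathcal C=\{(x,y):x\le\sin\psi,\ y\le\sin2\psi-\sin\psi\text{ for some }\psi\in[0,\pi/2]\}.
$$
This set is convex because $x\mapsto2x\sqrt{1-x^2}-x$ is concave on $[0,1]$. It contains $(0,0)$, and it contains $(1/3,1/3)$, by taking $\psi=\pi/6$. It also contains $\kappa(r)(1,r)$: in the three ranges defining $\kappa$, take $\cos\psi$ equal to $0$, $(1+r)/2$ and $5/6$, respectively.

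Put $H=\min_ih_i$. A single-step procedure has its largest familywise error rate at $\mu=0$. If the conclusion fails, continuity therefore gives $\lambda>1/\kappa(r)+12b/H$ such that the cutoffs $u_i=\lambda h_i$ have null rejection probability exactly $\alpha$.

The weights $1/\{\lambda\kappa(r)\}$ and $12b/(\lambda H)$ sum to less than one. Assign them to $\kappa(r)(1,r)$ and $(1/3,1/3)$, and assign the remainder to the origin. Convexity gives an angle $\psi$, necessarily positive, with
$$
\frac1\lambda+\frac{4b}{\lambda H}\le\sin\psi,\qquad
\frac r\lambda+\frac{4b}{\lambda H}\le\sin2\psi-\sin\psi .
$$
Multiply these inequalities by $u_j$ and $u_i$, respectively, and use $h_j,h_i\ge H$. This gives $h_j\le m^j_j$ and $rh_i\le m^j_i$. By monotonicity, $P_{m^j}(D_j=1)>\alpha+5\bar\Phi(b)$ for every $j$, contrary to Theorem 2. ∎

*Proof of (1).* The upper bound follows from $h_*(r)\le h_Z$. For the lower bound, choose $b>0$ with $\varepsilon<1-\alpha-6\bar\Phi(b)$, and take any $h>\max\{h_*(r),c+b\}$.

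The planning sets shrink as $h$ grows, so $v(h,r)\le\varepsilon$. Some $D\in\mathcal D$ then has largest regret below $1-\alpha-6\bar\Phi(b)$. Since $\Phi(h-c)\ge1-\bar\Phi(b)$, its target power exceeds $\alpha+5\bar\Phi(b)$ at each state with $\mu_j=h$ and $\mu_i=rh$.

Corollary 1 gives $t\le h/\kappa(r)+12b$. As $\kappa(r)\le1$, we obtain $\max\{h_*(r),c+b\}\ge\kappa(r)t-12b$. Hence $h_*(r)\ge\kappa(r)t-c-13b$. ∎

### S3 Sharpness and the role of monotonicity

*Proof of Proposition 1.* Write $G=g/\sqrt n$ and $Z_i/\omega=\langle G,\sigma_i\rangle+N_i$. Since $E\max_{i\ge1}|\xi_i|\le\sqrt{2\log(2K)}$ and $\zeta\log K\le1$, we have $\max_i|N_i|\to0$ in probability. Also $\|G\|\to1$ in probability. The net property gives $\max_iZ_i/\omega\to1$ in probability, and so $t/\omega\to1$.

Abbreviate $\bar\kappa(r)$ to $\bar\kappa$. Choose $\tau>0$ so small that
$$
\frac{2x_0-5\tau}{1+\tau}\ge2\bar\kappa,\qquad (1+r)x_0-5\tau>(1+r)\bar\kappa . \tag{S5}
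$$
The rejection regions in (4) are closed, because for bounded $X$ the admissible pairs $(y,w)$ lie in a compact set.

*Power.* At $(j,\mu)\in\Theta(\omega x_0,r)$, take $y=\mu_j/\omega$. Let $w$ be the nearest point to $G$ satisfying $\|w\|\le1$ and $\langle w,\sigma_j\rangle=0$. The distance $\|G-w\|$ tends to zero in probability, and its law does not depend on $j$. Condition (4) holds whenever $\|G-w\|+\max_i|N_i|\le\tau$. Target power therefore tends to one uniformly.

*Error control.* Fix $\mu$ and let $I=\{i:\mu_i\le0\}$. Let $B$ be the compact set of $z\in\mathbb R^n$ with $\|z\|\le1+\tau$ for which there are $j\in I$, $y\ge x_0$ and $w\perp\sigma_j$ with $\|w\|\le1$ such that
$$
\langle z,\sigma_j\rangle\ge y-2\tau,\qquad
\langle z,\sigma_i\rangle\ge ry+\langle w,\sigma_i\rangle-2\tau\quad(i\in I\setminus\{j\}). \tag{S6}
$$
If $\max_i|N_i|\le\tau$ and $\|G\|\le1+\tau$, a false rejection implies $G\in B$.

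We claim that the distance from $B$ to $-B$ exceeds $\tau$. Suppose instead that $z,\tilde z\in B$ and $\|z+\tilde z\|\le\tau$. Let $(j,y,w)$ and $(k,\tilde y,\tilde w)$ be the corresponding triples in (S6), labelled so that $y\le\tilde y$. Then $\langle z,\sigma_k\rangle\le3\tau-\tilde y$, so $\langle z,\sigma_j-\sigma_k\rangle\ge2x_0-5\tau$. By (S5),
$$
\|\sigma_j-\sigma_k\|\ge2\bar\kappa . \tag{S7}
$$
In particular $k\ne j$. Applying (S6) with $i=k$ gives
$$
-\langle w,\sigma_k\rangle\ge ry+\tilde y-5\tau\ge(1+r)x_0-5\tau>(1+r)\bar\kappa . \tag{S8}
$$

If $r>\sqrt2-1$, the last quantity equals one, which contradicts $\|w\|\le1$. If $r\le\sqrt2-1$, then $\bar\kappa^2\ge1/2$, and (S7) gives $\langle\sigma_j,\sigma_k\rangle\le1-2\bar\kappa^2\le0$. Because $w\perp\sigma_j$,
$$
|\langle w,\sigma_k\rangle|\le\sqrt{1-(2\bar\kappa^2-1)^2}=2\bar\kappa\sqrt{1-\bar\kappa^2}=(1+r)\bar\kappa .
$$
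This again contradicts (S8), and the claim follows.

Put $p=P(G\in B)=P(G\in-B)$, and suppose that $p>0$. The closed $\tau$-neighbourhood of $B$ has probability at most $1-p$. Applying (S1) to the distance from $g$ to $\sqrt n\,B$ gives $\Phi\{\Phi^{-1}(p)+\tau\sqrt n\}\le1-p$. Hence $p\le\bar\Phi(\tau\sqrt n/2)$. The familywise error rate is at most
$$
\bar\Phi(\tau\sqrt n/2)+P(\max_i|N_i|>\tau)+P(\|G\|>1+\tau).
$$
This bound does not depend on $\mu$ and tends to zero. ∎

*Completion of Theorem 1.* Since $h_Z/t\to1$ as $t\to\infty$, inequality (1) gives $\mathcal E(r)\ge\kappa(r)^2$. For $r\le-1$, the reverse inequality follows from $h_*(r)\le h_Z$.

For $r>-1$ and any $x_0>\bar\kappa(r)$, Proposition 1 shows that (4) belongs to $\mathcal D$ and has largest regret at most $\varepsilon$ on $\Theta(\omega x_0,r)$ for all large $n$. Along these designs, $t\to\infty$ and $\limsup h_*(r)/t\le\bar\kappa(r)$. Thus $\mathcal E(r)\le\bar\kappa(r)^2$. The designs have nonnegative correlations and the procedures are nonrandomised, which proves the last assertion. ∎

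*A nonmonotone procedure.* Fix the net and $h,\delta>0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the orthogonal complement of the space of vectors $(a_0+\langle a,\sigma_i\rangle)_{i\le K}$.

At least three net points lie off any affine hyperplane. Indeed, some cap $\{\sigma:\langle a,\sigma\rangle\ge1/2\}$ with $\|a\|=1$ is at distance at least $1/2$ from the hyperplane, and it contains three points at mutual distance at least one. Hence the vectors $\Pi e_j$ are nonzero and pairwise nonproportional.

Let $\hat\jmath$ maximise $\langle\Pi X,\Pi e_j\rangle/\|\Pi e_j\|$. Reject only $H_{\hat\jmath}$, and do so when $X_{\hat\jmath}>c+\delta$. Since $\Pi X=\Pi\mu+\sqrt\zeta\,\Pi(\xi_1,\dots,\xi_K)^{\mathsf T}$, the index $\hat\jmath$ is independent of $(\xi_0,g)$. The familywise error rate is therefore at most
$$
\bar\Phi(c+\delta/2)+P\big(\sqrt\zeta\max_{i\ge1}\xi_i>\delta/2\big),
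$$
which is below $\alpha$ for small $\zeta$.

At $\mu=\mu_je_j$, strict Cauchy–Schwarz gives $P_\mu(\hat\jmath\ne j)\to0$ as $\zeta\to0$, uniformly in $j$ and $\mu_j\ge h$. The regret is at most $\delta/\sqrt{2\pi}+P_\mu(\hat\jmath\ne j)$, and so is below $\delta$ for small $\zeta$.

### S4 Totally positive designs

A density $f$ is MTP$_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Conditioning on a product set preserves this property. Under such a density, any two bounded nondecreasing functions have nonnegative covariance (Karlin and Rinott, 1980).

*Proof of Proposition 2.* Put $u_j=h_j+b$. Let $f_j(z)$ be the value of $d_j$ at $z$ with its $j$th coordinate replaced by $u_j$. Then $d_j(z+h_je_j)\le f_j(z)+1\{z_j>b\}$, so $E_0f_j\ge\delta$.

Let $B_j=\{z:z_i\le u_i\text{ for all }i\le j\}$, with $B_0=\mathbb R^K$, and put $\gamma_j=1-P_0(B_j)$. On $B_{j-1}\setminus B_j$ we have $d_j\ge f_j$. Apply the covariance inequality to $f_j$ and $1\{z_j>u_j\}$, conditionally on $B_{j-1}$. This gives
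$$
E_0[d_j1_{B_{j-1}\setminus B_j}]\ge(\gamma_j-\gamma_{j-1})E_0[f_j\mid B_{j-1}]\ge(\gamma_j-\gamma_{j-1})(\delta-\gamma_{j-1})_+ .
$$
The sets $B_{j-1}\setminus B_j$ are disjoint, so summation yields
$$
\alpha\ge E_0\max_jd_j\ge\int_0^{\gamma_K}(\delta-x)_+\,dx .
$$
As $\alpha<\delta^2/2$, we must have $\gamma_K<\delta$. The integral is then at least $\delta\gamma_K/2$, which proves the first assertion.

For $\alpha<1/8$, choose $\delta>\sqrt{2\alpha}$ and $b>0$ with $\delta+2\bar\Phi(b)<1/2$. Let $h>\max\{h_*(0),c+b\}$. Some $D\in\mathcal D$ has largest regret below $1-\delta-2\bar\Phi(b)$ on $\Theta(h,0)$, and hence power at least $\delta+\bar\Phi(b)$ at each $he_j$.

The first assertion gives $P_0(\max_jX_j>h+b)<1/2$, and (S1) gives $t\le h+b+c$. Hence $h_*(0)\ge t-2(b+c)$. Finally, $h_*(0)\le h_*(r)\le h_Z$ for $r\le0$. ∎

### S5 Transport duality and elimination of randomisation

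*Proof of Theorem 3(a).* Let $\beta$ be the minimum power. We may assume that $\eta=(\beta-\alpha)/2>0$. The upper sets $A_j=\{x:d_j(x)>\alpha+\eta\}$ satisfy $P_{m^j}(A_j)\ge\beta-(\alpha+\eta)=\eta$.

For nonempty $I$, let $A^I$ be the set of $z$ for which there are $j\in I$ and $x\in A_j$ with $z_i\ge x_i$ for all $i\in I$. Let $z^L$ denote $z$ with $L$ added to the coordinates outside $I$. Then $A^I$ is the increasing union, over integers $L\ge1$, of the sets $\{z:\max_{j\in I}d_j(z^L)>\alpha+\eta\}$. Strong control and Markov's inequality give
$$
P_0(A^I)\le\alpha/(\alpha+\eta)\le1-\eta .
$$

Since $A_j\subseteq A^{\{j\}}$, all these sets are nonempty proper upper sets. The functions
$$
T_j(x)=\sup\{y:x-y\mathbf 1\in A_j\},\qquad U_I(z)=\sup\{y:z-y\mathbf 1\in A^I\}
$$
are therefore finite. They are nondecreasing, and each increases by $y$ when $y\mathbf 1$ is added to its argument. Thus they are 1-Lipschitz in the maximum norm.

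Let $j\in I$ and $k=\max_{i\in I}(x_i-z_i)$. If $x-y\mathbf 1\in A_j$, then $z-(y-k)\mathbf 1\in A^I$. Hence
$$
T_j(x)-U_I(z)\le\max_{i\in I}(x_i-z_i). \tag{S9}
$$

For $Z\sim N_K(0,\Sigma)$, each of the events $T_j(m^j+Z)\ge0$ and $U_I(Z)\le0$ has probability at least $\eta$. With $\ell=\sqrt{2\log(1/\eta)}$, (S2) gives $ET_j(m^j+Z)\ge-\ell$ and $EU_I(Z)\le\ell$.

Now take expectations in (S9) under any coupling in (5), with $x=m^J+Z'$ and $z=Z$. The two independence conditions give $\Delta\ge-2\ell$. As $\Delta\le0$, this means $\eta\le e^{-\Delta^2/8}$. ∎

*Proof of Theorem 3(b).* Choose $\delta>0$ with $\Delta-4\delta\ge\sqrt{2\log(1/\alpha)}+x$. Let $\hat Z$ be a finitely valued function of $Z$ with $E\|Z-\hat Z\|_\infty\le\delta$. Write $p$ for its probability mass function and $S$ for its support.

Let $\hat\Delta$ be the value of (5) with $p$ in place of $N_K(0,\Sigma)$. Any coupling for $\hat\Delta$ gives one for $\Delta$, by drawing each normal vector from its conditional law given its discretised value. Thus $\hat\Delta\ge\Delta-2\delta$.

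The quantity $\hat\Delta$ is the value of a feasible and bounded finite linear programme. Its variables are masses $\pi(I,j,z,z')\ge0$, for $j\in I$ and $z,z'\in S$, and free variables $q_j$ and $\lambda_I$. Its constraints are
$$
\sum_{I,z}\pi(I,j,z,z')=q_j\,p(z'),\qquad
\sum_{j,z'}\pi(I,j,z,z')=\lambda_I\,p(z),\qquad \sum_jq_j=1 .
$$
Linear programming duality gives functions $f_j$ and $g_I$ on $S$ such that $Ef_j(\hat Z)=\hat\Delta$ for every $j$, $Eg_I(\hat Z)=0$ for every nonempty $I$, and
$$
f_j(z')-g_I(z)\le\max_{i\in I}(m^j_i+z'_i-z_i)\qquad(j\in I). \tag{S10}
$$

For $w\in\mathbb R^K$, define
$$
T_j(w)=\max_{z'\in S}\big\{f_j(z')+\min_i(w_i-m^j_i-z'_i)\big\},\qquad
U_I(w)=\min_{z\in S}\big\{g_I(z)+\max_{i\in I}(w_i-z_i)\big\}.
$$
These functions are nondecreasing and 1-Lipschitz in the maximum norm, and $U_I$ depends only on the coordinates in $I$. The right side of (S10) is at most
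$$
\max_i(m^j_i+z'_i-w_i)+\max_{i\in I}(w_i-z_i),
$$
so $T_j\le U_I$ whenever $j\in I$. Taking $z'=\hat Z$ and $z=\hat Z$ in the definitions gives
$$
ET_j(m^j+Z)\ge\Delta-3\delta,\qquad EU_I(Z)\le\delta .
$$

Reject $H_j$ when $T_j(X)\ge k$, where $k=\delta+\sqrt{2\log(1/\alpha)}$. This region is a finite union of upper orthants. If $I$ is the set of true hypotheses, a false rejection implies $U_I(X-\mu)\ge U_I(X)\ge k$. By (S2), this has probability at most $\alpha$. Finally, $ET_j(m^j+Z)\ge k+x$, so (S2) gives the stated power. ∎

### S6 Relation to earlier arguments

The regret criterion and the planning framework are those of Li and Dong (2026). Sending non-null means to infinity to constrain a monotone procedure is used by Lehmann, Romano and Shaffer (2005), Heller, Krieger and Rosset (2023), and Li and Dong. Lemma 1 applies that argument to a random set of true hypotheses.

Rotating a pair of independent Gaussian vectors is a standard device, as in the Maurey–Pisier proof of concentration (Pisier, 1986). The added step in Section S2 is to choose the target from one copy and the true hypotheses from a rotated copy. The reflection argument in Section S3 gives the matching construction.

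Section S5 describes upper sets by their Lipschitz boundaries along a positive direction, as Li and Dong do in two dimensions. It combines this with Kantorovich duality (Villani, 2009) and the extension formula of McShane (1934). Linear programming duality for optimal multiple tests appears in Rosenblum, Liu and Yen (2014) and Rosset et al. (2022). Their variables are rejection probabilities. Here the variables are boundary positions, which is why the resulting procedure is nonrandomised.
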